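# From Stitching to Kernel Alignment: A Dimension-Free Converse for Trained Shallow Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Aligned representations can be stitched, and the resulting models perform alike. The Platonic representation hypothesis needs the reverse implication, which is false for arbitrary networks. We prove it for bias-free networks with one hidden layer, trained with weight decay on Gaussian inputs. The constants depend on neither the width nor the input dimension, and no teacher network or separation of neurons is assumed.

First, a hidden layer that can be stitched into a trained model on one scalar task linearly predicts the whole hidden layer of that model. Second, at any two critical points, even of different objectives, the distance between the kernels is at most a multiple of the distance between the outputs. Third, near-minimizers approach a single kernel, and one minus their alignment with it is at most proportional to their excess regularized risk.

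These results hold for a class of activations that includes the absolute value and the error function. We prove counterparts for scalar ReLU networks sharing an objective, where kernels can stay apart only if the residual is uncorrelated with the input. With two hidden layers the converse fails.

## 1 Introduction

Independently trained networks often have similar internal representations, and the similarity tends to grow with performance. Huh et al. (2024) conjectured that these representations approach a common limit. Two tools are widely used to measure the effect. Kernel alignment (Cristianini et al., 2001; Kornblith et al., 2019) compares the kernels $K_q(x,x')=\langle f_q(x),f_q(x')\rangle$ of two representations $f_1,f_2$. Stitching (Lenc and Vedaldi, 2015; Bansal et al., 2021) asks whether the head $g_2$ of the second model still works when $f_2$ is replaced by a linear image $Sf_1$.

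Insulla, Huang and Rosasco (2025) connected the two. If $g_2$ is $L$-Lipschitz and the second model has risk $\mathcal R_2$, they bound the excess stitching risk by
$$L^2\tilde A+2L(\tilde A\,\mathcal R_2)^{1/2},\qquad \tilde A=\min_S\mathbb E|Sf_1-f_2|^2 .$$
Thus alignment controls performance. They note that the converse can fail, and that guarantees of alignment are missing. To explain why good models align, one needs this converse. Can agreement on a single output force the alignment of a layer with arbitrarily many units?

Without some effect of training it cannot, since function and representation can be varied separately (Braun et al., 2025; Theiss et al., 2026). Positive results are known for linear networks (Braun et al., 2025; Ziyin and Chuang, 2025; Shi et al., 2026), and for outputs rich enough to span the representation (Roeder et al., 2021). For one nonlinear hidden layer, Theiss et al. (2026) give conditions under which minimum-norm networks computing *exactly* the same function have the same kernel. Yamins and Nayebi (2026) treat deep networks under a minimality assumption, with constants that depend on the architecture class. Teacher–student analyses recover the neurons of a finite, well-separated teacher (Akiyama and Suzuki, 2021; Zhou et al., 2021).

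The difficulty in going further is that the Gram matrix of a wide hidden layer can be arbitrarily ill conditioned. To our knowledge, no earlier bound for nonlinear networks is uniform in the width, the dimension and the target. We obtain such bounds without inverting this matrix. Our contributions are as follows.

(a) We prove a converse to the stitching bound.

- Stitching on one task controls the residual covariance of the entire hidden layer (Theorem 1). The bound is sharp up to a constant, and it holds across jointly Gaussian modalities.
- As a consequence, one stitching map serves every Lipschitz head.

(b) We prove that agreement and performance force kernel alignment.

- On critical points with bounded scaled residual, the kernel is a Lipschitz function of the input–output map (Theorem 2). Among activations with nonzero mean, we determine exactly when this holds uniformly in the dimension.
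- For ReLU, the function does not determine the orientation of the neurons. We show that stationarity does, with one real exception (Theorem 3).
- Near-minimizers of all widths converge to one kernel, at explicit rates in the excess risk, the width and the sample size (Theorem 4, Corollary 1).

**Structure of the paper.** Section 2 gives the setting and Section 3 the two main tools. Section 4 treats stitching, Section 5 treats kernel alignment, and Section 6 concludes. The appendix contains counterexamples and the remaining proofs.

## 2 Preliminaries

**Setup.** Let $x\sim\mu$ and $y\in\mathbb R^t$. We write $|\cdot|$ for Euclidean norms, and $\|\cdot\|$ for the $L^2$ norm under $\mu$ or a product of copies of $\mu$. The letter $C$ denotes absolute constants. Fix a family of *units* $\phi_w\in L^2(\mu)$ with $\|\phi_w\|\le1$. A network $\theta=(a_j,c_j,w_j)_{j\le m}$, with $a_j\in\mathbb R^t$ and $c_j\in\mathbb R$, has representation, head and output
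$$f=(c_j\phi_{w_j})_{j\le m},\qquad g(z)=\sum_j a_jz_j,\qquad h=g\circ f .$$
Put $|\theta|^2=\sum_j(|a_j|^2+c_j^2)$. In terms of the measures $\nu=\sum_jc_ja_j\delta_{w_j}$ and $\rho=\sum_jc_j^2\delta_{w_j}$,
$$h=\int\phi_w\,d\nu,\qquad K=\int\phi_w\otimes\phi_w\,d\rho .$$
The main example is $\phi_w(x)=\sigma(w\cdot x)$ with $|w|=1$. If $\sigma$ is positively homogeneous and $c_j>0$, then $W_j=c_jw_j$ is the usual weight vector, and $|\theta|^2$ is the usual squared norm of the weights.

**Training.** For $\lambda>0$, the objective is
$$J(\theta)=\mathbb E\,\ell(h_\theta(x),y)+\tfrac\lambda2|\theta|^2 .$$
We assume that one may differentiate under the expectation, and that the *scaled residual*
$$u_\theta(x)=-\lambda^{-1}\mathbb E[\nabla_1\ell(h_\theta(x),y)\mid x]$$
is in $L^2$. For the square loss $\frac12|h-y|^2$ it equals $(\bar y-h_\theta)/\lambda$, where $\bar y=\mathbb E[y\mid x]$. For any $u\in L^2(\mu;\mathbb R^t)$, define
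$$p_u(w)=\mathbb E[u\,\phi_w],\qquad \Phi_u(\theta)=\tfrac12|\theta|^2-\langle u,h_\theta\rangle,\qquad \zeta_u(\theta)=|\theta|\,|\nabla\Phi_u(\theta)| .$$
By the chain rule, $\zeta_{u_\theta}(\theta)=|\theta|\,|\nabla J(\theta)|/\lambda$. We call $\theta$ *critical* if $\nabla J(\theta)=0$.

Gradients are taken in $(a_j,c_j)$ only, so the $w_j$ may have been obtained in any way. In the results specific to ReLU they are taken in all weights $(a_j,W_j)$, and neurons with $W_j=0$ are discarded.

For the square loss and any decomposition $\bar y=h+\lambda u$, expanding the square gives
$$J(\theta)=\text{const}+\tfrac12\|h_\theta-h\|^2+\lambda\Phi_u(\theta).\tag{1}$$

**Alignment and stitching.** Let $K^c$ be the kernel of $f-\mathbb Ef$, and let
$$\mathrm{CKA}(K_1,K_2)=\frac{\langle K_1^c,K_2^c\rangle}{\|K_1^c\|\,\|K_2^c\|}\in[0,1].$$
Centering is an orthogonal projection, and $1-\cos\le\sin^2$ on acute angles. Hence, whenever CKA is defined,
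$$1-\mathrm{CKA}(K_1,K_2)\le\|K_1-K_2\|^2/\|K_2^c\|^2 .\tag{2}$$
Let $S_*$ minimize $\|Sf_1-f_2\|$. The *residual covariance* and the *stitching discrepancy* are
$$\Sigma_{2|1}=\mathbb E\big[(f_2-S_*f_1)(f_2-S_*f_1)^\top\big],\qquad \delta_{1,2}=\min_S\|g_2(Sf_1)-h_2\| .$$
The misalignment $\tilde A$ of the introduction is $\operatorname{tr}\Sigma_{2|1}$.

## 3 A Framework for Trained Representations

We use two facts. Stationarity expresses the kernel as a cubic expression in the units, integrated against $\nu$. For suitable activations, such expressions are controlled by the linear expression $\int\phi_w\,d\nu$, which is the output.

### 3.1 The kernel of a trained network

**Lemma 1.** *For every network and all $u,u'$,*
$$\|\rho-\langle p_u,\nu\rangle\|_{TV}\le\zeta_u(\theta),\qquad \zeta_{u'}(\theta)\le\zeta_u(\theta)+|\theta|^2\|u-u'\| .$$
*If $\theta$ is critical and $u=u_\theta$, then $\nu=p_u\rho$, and $|p_u|=1$ on the support of $\rho$.*

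*Proof.* We have
$$\partial_{a_j}\Phi_u=a_j-c_jp_u(w_j),\qquad \partial_{c_j}\Phi_u=c_j-\langle a_j,p_u(w_j)\rangle .$$
So $\rho-\langle p_u,\nu\rangle=\sum_jc_j(\partial_{c_j}\Phi_u)\delta_{w_j}$, and Cauchy–Schwarz gives the first bound. The second follows from $|\nabla_\theta\langle u-u',h_\theta\rangle|\le|\theta|\,\|u-u'\|$. Setting both derivatives to zero gives the last claim.

The same proof covers full gradients for ReLU with standard Gaussian inputs, because $\partial_{c_j}=w_j\cdot\nabla_{W_j}$ and $|\mathbb E[u\,1_{w\cdot x>0}\,x]|\le\|u\|$. ∎

### 3.2 The product constant

The *product constant* of the units is the least $\tau\in[0,\infty]$ such that
$$\Big\|\int\phi_w^{\otimes3}\,d\nu\Big\|\le\tau\,\Big\|\int\phi_w\,d\nu\Big\|$$
for every finitely supported real measure $\nu$. Equivalently, with $G(w,w')=\langle\phi_w,\phi_{w'}\rangle$ and pointwise powers, the kernel $\tau^2G-G^3$ is positive semidefinite.

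**Lemma 2.** *Let $\nu$ be finitely supported and $\mathbb R^t$-valued, let $\delta=\|\int\phi_w\,d\nu\|$, and let $u,u',u''$ have norm at most $B$. Then*
$$\Big|\int\langle p_u,d\nu\rangle\Big|\le B\delta .$$
*Inserting $\phi_w\otimes\phi_w$ in the integrand multiplies this bound by $\tau$. Inserting $\langle p_{u'},p_{u''}\rangle$ multiplies it by $\tau B^2$. Inserting both multiplies it by $\tau^2B^2$.*

*Proof.* By the Schur product theorem, $G^2(\tau^2G-G^3)$ is positive semidefinite. Summing over the coordinates of $\nu$ gives
$$\Big\|\int\phi_w^{\otimes3}d\nu\Big\|\le\tau\delta,\qquad \Big\|\int\phi_w^{\otimes5}d\nu\Big\|\le\tau^2\delta .$$
Each integral in the statement is a full or partial contraction of one of these tensors, or of $\int\phi_w\,d\nu$. The contraction is against $u(x)$ or against $\langle u'(x'),u''(x'')\rangle u(x)$, and these have norm at most $B$ and $B^3$ respectively. ∎

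Now let $\mu=\mathcal N(0,I_d)$ and $\phi_w=\sigma(w\cdot x)$. Let $\gamma_n$ be the squared coefficients of $\sigma$ in the orthonormal Hermite basis. Then $G(w,w')=\sum_n\gamma_n(w\cdot w')^n$ (see Daniely et al., 2016). Equivalently,
$$\Big\|\int\phi_w\,d\nu\Big\|^2=\sum_n\gamma_n|T_n|^2,\qquad T_n=\int w^{\otimes n}d\nu,\tag{3}$$
where the $n$-th term is the squared norm of the Hermite component of degree $n$.

**Lemma 3.** *If $\gamma*\gamma*\gamma\le\tau_0^2\,\gamma$ termwise, then $\tau\le\tau_0$ in every dimension. In particular, $\tau\le24$ for $\sigma(z)=|z|$, and $\tau\le C$ for $\operatorname{sgn}(z)$ and for $\operatorname{erf}(\alpha z)$, $\alpha>0$.*

The proof is in Appendix 7.3. More generally, suppose that $\mu$ has a density between $1/\Lambda$ and $\Lambda$ with respect to the Gaussian, and divide the units by $\sqrt\Lambda$. Comparing norms shows that $\tau$ grows by a factor of at most $\Lambda$.

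*Remark 1.* Both ingredients have precedents. The function $p_u$ is the dual certificate of convex neural networks and sparse deconvolution (Bach, 2017; Duval and Peyré, 2015). Boix-Adserà et al. (2025) use stationarity to describe Gram matrices of weights. It is known that subconvolutive coefficients make a reproducing kernel Hilbert space an algebra (Das and Giannakis, 2019; Giannakis and Montgomery, 2024), and such algebras have been constructed in infinite dimensions (Giannakis et al., 2026). We use this structure on the space of neurons, where it lets us multiply by the certificate.

## 4 Stitching: One Task Determines the Representation

**Theorem 1.** *Let $f_1$ be any representation built from the units, trained or not. Let $\theta_2$ be any network, with scaled residual $u_2$. Then*
$$\|\Sigma_{2|1}\|_F\le\tau\,\|u_2\|\,\delta_{1,2}+\lambda^{-1}|\theta_2|\,|\nabla J(\theta_2)| .$$

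*Proof.* Let $\Pi$ be the orthogonal projection of $L^2(\mu)$ onto the complement of the span of the coordinates of $f_1$. The entries of $\Sigma_{2|1}$ are $\langle\Pi f_{2,i},\Pi f_{2,j}\rangle$, so
$$\|\Sigma_{2|1}\|_F=\|(\Pi\otimes\Pi)K_2\| .$$
The best stitched model has the form $\int\phi_w\,d\nu'$, where $\Pi\phi_w=0$ on the support of $\nu'$. With $p=p_{u_2}$, it follows that
$$(\Pi\otimes\Pi)K_2=(\Pi\otimes\Pi)\Big[\int\phi_w\otimes\phi_w\,\langle p,d(\nu_2-\nu')\rangle+\int\phi_w\otimes\phi_w\,d\big(\rho_2-\langle p,\nu_2\rangle\big)\Big].$$
By Lemma 2, the first integral has norm at most $\tau\|u_2\|\delta_{1,2}$. By Lemma 1, the second has norm at most $\zeta_{u_2}(\theta_2)$. ∎

For a scalar task with head vector $a$, we have $\delta_{1,2}^2=a^\top\Sigma_{2|1}a$. At a critical point, therefore, this one number controls the whole residual covariance, whatever its size. The bound is sharp up to a constant, even for arbitrarily large $\|u_2\|$ (Appendix 7.1).

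*Remark 2 (From one task to all tasks).* Let $\beta$ denote the bound in Theorem 1. The map $S_*$ reproduces every linear readout of $f_2$ of unit norm with mean squared error at most $\beta$. Let $\eta_1\ge\eta_2\ge\cdots$ be the eigenvalues of $\mathbb Ef_2f_2^\top$, which dominates $\Sigma_{2|1}$. For every $L$-Lipschitz head $g$,
$$\|g(S_*f_1)-g(f_2)\|^2\le L^2\tilde A\le L^2\min_N\Big(\beta\sqrt N+\sum_{i>N}\eta_i\Big).$$

*Remark 3 (Stitching risk).* For the square loss, let $\mathcal E=\min_S\mathbb E|g_2(Sf_1)-y|^2-\mathbb E|h_2-y|^2$ be the excess stitching risk. The triangle inequality through $\bar y$ gives $\delta_{1,2}\le\sqrt{\mathcal E_+}+2\lambda\|u_2\|$.

*Remark 4 (Different modalities).* Let $x_q=M_q\xi$ with $\xi$ standard Gaussian, scaled so that $\|M_2\|_{op}\le1$. This covers all centered, jointly Gaussian pairs, including lossy and noisy views. For absolute value networks, Theorem 1 remains true with $\tau=24$.

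Indeed, write $|W_j\cdot x_2|=c_je_j|v_j\cdot\xi|$ with $|v_j|=1$ and $0\le e_j\le1$. Run the proof on the units $|v\cdot\xi|$, with $\nu_2=\sum c_je_ja_j\delta_{v_j}$ and $\rho_2=\sum c_j^2\delta_{v_j}$. The first bound of Lemma 1 is unchanged. The kernel of this $\rho_2$ dominates $K_2$, and the Hilbert–Schmidt norm is monotone on positive operators.

## 5 Kernel Alignment from Agreement and Performance

### 5.1 Alignment of critical points

**Theorem 2.** *Let $\theta_1,\theta_2$ be networks of any widths.*

*(a) For every $u$,*
$$\|K_1-K_2\|\le\tau\|u\|\,\|h_1-h_2\|+\zeta_u(\theta_1)+\zeta_u(\theta_2).$$

*(b) Suppose that each $\theta_q$ is critical for its own objective, with its own labels, loss and weight decay. If both scaled residuals have norm at most $B$, where $B\ge1$, then*
$$\|K_1-K_2\|\le(1+\tau)^2B^3\,\|h_1-h_2\| .$$

*Proof.* Put $\nu=\nu_1-\nu_2$ and $\delta=\|h_1-h_2\|$. For (a), replace each $\rho_q$ by $\langle p_u,\nu_q\rangle$ using Lemma 1, and apply Lemma 2 to $\nu$.

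In (b) the networks have different certificates $p_1,p_2$, which need not be close. We combine them into
$$P=\tfrac14\big[(3-|p_2|^2)p_1+(3-|p_1|^2)p_2\big],\qquad Q=(1+|p_2|^2)p_1-(1+|p_1|^2)p_2 .$$
Let $\Delta=|p_1-p_2|^2$. Direct expansion gives
$$\begin{aligned}
|p_1|=1&\ \Longrightarrow\ \langle P,p_1\rangle=1-\Delta/4,\quad\langle Q,p_1\rangle=\Delta,\\
|p_2|=1&\ \Longrightarrow\ \langle P,p_2\rangle=1-\Delta/4,\quad\langle Q,p_2\rangle=-\Delta .
\end{aligned}$$
By Lemma 1, $\nu_q=p_q\rho_q$, and $|p_q|=1$ on the support of $\rho_q$. We obtain two exact identities of measures:
$$\rho_1-\rho_2=\langle P,\nu\rangle+\tfrac14\Delta\,(\rho_1-\rho_2),\qquad \Delta\,(\rho_1+\rho_2)=\langle Q,\nu\rangle .$$
Integrate $\phi_w\otimes\phi_w$ against the first, and use the second to bound the last term:
$$\|K_1-K_2\|\le\Big\|\int\phi_w\otimes\phi_w\,\langle P,d\nu\rangle\Big\|+\frac14\int\langle Q,d\nu\rangle .$$
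By Lemma 2, the right side is at most
$$\big(\tfrac32\tau B+\tfrac12\tau^2B^3+\tfrac12B+\tfrac12\tau B^3\big)\delta\le(1+\tau)^2B^3\delta .\qquad∎$$

*Remark 5.* For the square loss, $\|u_\theta\|=\|h_\theta-\bar y\|/\lambda$. Consider critical points $\theta_n$ with $\lambda_n\to0$ and $\|h_n-\bar y\|\le B\lambda_n$. By (b), their kernels converge to a limit that depends only on $\bar y$, with error at most $(1+\tau)^2B^4\lambda_n$.

*Remark 6.* Theorem 2 applies unchanged to whitened Gaussian modalities. If $M_qM_q^\top=I$, then $\sigma(w\cdot x_q)=\sigma(M_q^\top w\cdot\xi)$ is a unit on $\xi$.

The hypothesis on the activation is also necessary, as we show in Appendix 7.3.

**Lemma 4.** *Let the inputs be standard Gaussian, and suppose $\gamma_0>0$. The following are equivalent.*

1. *For each $B$, the bound of Theorem 2(b) holds with some constant independent of the dimension.*
2. *The sequence $\gamma*\gamma$ is bounded termwise by a multiple of $\gamma$.*
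3. *The product constant is bounded uniformly in the dimension.*

### 5.2 ReLU networks

In this subsection $\mu=\mathcal N(0,I_d)$, $t=1$ and $\phi_w=(w\cdot x)_+$. Write $\psi_w=|w\cdot x|$.

Because $\phi_w-\phi_{-w}$ is linear, a group of neurons can reverse its orientation without changing the output. So $\tau=\infty$ for $d\ge2$, and a further argument is needed. We also consider the *symmetrized kernel*
$$K^s=\int\psi_w\otimes\psi_w\,d\rho .$$
It is the kernel of $f(x)+f(-x)$, and it ignores orientation.

**Theorem 3.** *Let $\theta_1,\theta_2$ be ReLU networks of any widths, and let $u$ be Lipschitz. Suppose that $\|u\|$, $\operatorname{Lip}(u)$, $|\theta_1|$ and $|\theta_2|$ are at most $M$, where $M\ge1$. Put*
$$b=\tfrac12\big|\mathbb E[u(x)\,x]\big|,\qquad D=\|h_1-h_2\|+\zeta_u(\theta_1)+\zeta_u(\theta_2).$$
*There is a universal polynomial $C_M$ in $M$ such that, with a zero denominator giving no bound,*
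$$\|K_1-K_2\|\le\frac{C_M}{b}\min\Big\{\frac{D}{|1-b^2|},\,D^{2/9}\Big\},\qquad \|K_1^s-K_2^s\|\le\frac{C_M\,D}{|1-b^2|}.\tag{4}$$
*If $f_1$ is any ReLU representation and the stitching map acts on $(f_1(x),x)$, then*
$$\|\Sigma_{2|1}\|_F\le\frac{C_M\,(\delta_{1,2}+\zeta_u(\theta_2))}{|1-b^2|}.\tag{5}$$
*In particular, let $\theta_1,\theta_2$ be critical points of the same square loss objective, with $\bar y$ Lipschitz, and take $u=u_{\theta_2}$. Then (4) holds with $\|h_1-h_2\|$ in place of $D$, and with a polynomial in $\|\bar y\|$, $\operatorname{Lip}(\bar y)$ and $1/\lambda$ in place of $C_M$.*

The proof builds an *odd* function of $w$ that equals $1$ at every stationary neuron. Multiplying by it turns odd test functions into even ones, and the output controls even test functions.

To keep track of products, we use the following norm. For a function $F$ from the sphere to a Hilbert space, let $[F]$ be the least constant such that
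$$\Big\|\int F\,d\nu\Big\|^2\le[F]^2\sum_{n\ge0}(1+n)^{-5/2}|T_n|^2$$
for all finitely supported real $\nu$, with $T_n$ as in (3). Choose a unit vector $v$ with $\frac12\mathbb E[ux]=bv$, and define
$$s(w)=v\cdot w,\qquad e(w)=\tfrac12\mathbb E[u\,\psi_w],\qquad r(w)=\tfrac12\mathbb E\big[u\,\operatorname{sgn}(w\cdot x)\,(v\cdot x)\big].$$
Then $e$ is even, $s$ and $r$ are odd, and $p:=p_u=e+bs$.

**Lemma 5.** *The following hold in every dimension.*

1. *$[F\otimes F']\le C[F][F']$ and $\sup_w\|F(w)\|\le C[F]$. The even and odd parts of $F$ have norm at most $[F]$.*
2. *If $F$ is even, then $\|\int F\,d\nu\|\le C[F]\,\|\int\psi_w\,d\nu\|$.*
3. *$[1],[s],[\phi],[\psi]\le C$, and $[e],[r]\le CM$, and $[\sum_{k<N}s^{2k}]\le CN^{7/4}$.*

The lemma is proved in Appendix 7.3.

*Proof of Theorem 3.* We write $\lesssim$ for an inequality up to a universal polynomial in $M$. Note that $b\le M$ and $\|\nu_q\|_{TV}\le M^2$. Put $\nu=\nu_1-\nu_2$. The even and odd parts of $h_1-h_2$ are $\frac12\int\psi_w\,d\nu$ and $\frac12x\cdot\int w\,d\nu$. By Lemma 5,
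$$\Big\|\int F\,d\nu\Big\|\le C[F]D\ \text{ for even }F,\qquad \Big|\int s\,d\nu\Big|\le2D .\tag{6}$$

*Step 1: stationarity.* At a neuron $(a,W)$ with $W=cw$, the gradient of $\Phi_u$ has components
$$\alpha=a-cp(w),\qquad \Gamma=W-a\,\mathbb E[u\,1_{w\cdot x>0}\,x].$$
Thus $w\cdot\Gamma=c-ap$ and $v\cdot\Gamma=cs-a(b+r)$. Define
$$R_1=sp-(b+r)=se-r-b(1-s^2),\qquad R_2=s-p(b+r).$$
Then
$$aR_1=v\cdot\Gamma-s\,(w\cdot\Gamma),\qquad cR_2=v\cdot\Gamma+(b+r)\alpha .$$
Multiply these by $c$ and by $a$ respectively, and sum absolute values over the neurons. Cauchy–Schwarz gives
$$\int(|R_1|+|R_2|)\,d|\nu_q|\lesssim\zeta_u(\theta_q).\tag{7}$$

*Step 2: orientation.* The function
$$\Omega=2(se-r)+r(s^2+3b^2-r^2)$$
is odd, and $[\Omega]\lesssim1$. Since $sR_2+(b+r)R_1=s^2-(b+r)^2$, expanding verifies the identity
$$\Omega-2b(1-b^2)=2R_1+(r-2b)\big(sR_2+(b+r)R_1\big).$$
By (7),
$$\int\big|\Omega-2b(1-b^2)\big|\,d|\nu_q|\lesssim\zeta_u(\theta_q).\tag{8}$$

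*Step 3: the linear bound.* Let $F=p\,\phi_w\otimes\phi_w$, with even and odd parts $F_e$ and $F_o$. Then $[F]\lesssim1$, and Lemma 1 gives $\|K_1-K_2-\int F\,d\nu\|\le D$. For $b\notin\{0,1\}$, put $O=\Omega/(2b(1-b^2))$ and write
$$F=(F_e+OF_o)+(1-O)F_o .$$
The first term is even, so (6) applies to it. The second is handled by (8). Each contributes $\lesssim D/(b|1-b^2|)$.

*Step 4: a bound that includes $b=1$.* Let $F'=F_o-sF_o(v)$. This function is odd, vanishes at $\pm v$, and has Lipschitz constant $\lesssim1$. Hence $\|F'(w)\|\lesssim\sqrt{1-s^2}$. For $b>0$, consider the odd function
$$O_N=\frac{se-r}{b}\sum_{k<N}s^{2k}=1-s^{2N}+\frac{R_1}{b}\sum_{k<N}s^{2k},$$
and write
$$F=(F_e+O_NF')+sF_o(v)+(1-O_N)F' .$$
By (6), the first two terms contribute $\lesssim N^{7/4}D/b$. By (7) and the inequality $s^{2N}\sqrt{1-s^2}\le N^{-1/2}$, the last contributes $\lesssim N^{-1/2}+ND/b$. Take $N=\lceil D^{-4/9}\rceil$, or let $N\to\infty$ if $D=0$. Since $D\lesssim1$, the total is $\lesssim D^{2/9}/b$.

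*Step 5: symmetrized kernels and stitching.* For $b\ne1$, the function
$$\tilde p=e+\frac{s\,\Omega}{2(1-b^2)}$$
is even, and $[\tilde p]\lesssim1/|1-b^2|$. By Lemma 1 and (8),
$$\|\rho_q-\tilde p\,\nu_q\|_{TV}\lesssim\zeta_u(\theta_q)/|1-b^2| .$$
Applying (6) to $\tilde p\,\psi_w\otimes\psi_w$ gives the second bound in (4).

For (5), let $\Pi$ project onto the complement of the span of $(f_1,x)$. Then $\Pi\phi_w=\frac12\Pi\psi_w$, so $\|\Sigma_{2|1}\|_F=\frac14\|(\Pi\otimes\Pi)K_2^s\|$. The best stitched model is $\int\phi_w\,d\nu'$ plus a linear function, with $\Pi\psi_w=0$ on the support of $\nu'$. Taking even parts gives $\|\int\psi_w\,d(\nu_2-\nu')\|\le2\delta_{1,2}$. The decomposition in the proof of Theorem 1 now applies with $\psi$ and $\tilde p$, using Lemma 5(2) in place of Lemma 2.

*Step 6: critical points.* At a critical point, $\theta\cdot\nabla\Phi_{u_\theta}(\theta)=0$ reads
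$$\lambda|\theta|^2=2\langle\bar y-h,h\rangle .$$
Hence $\|\bar y-h\|\le\|\bar y\|$ and $|\theta|^2\le\|\bar y\|^2/(2\lambda)$. Together with $\operatorname{Lip}(h)\le|\theta|^2/2$, this bounds $M$. Finally, Lemma 1 gives $D\le(1+|\theta_1|^2/\lambda)\|h_1-h_2\|$. ∎

*Remark 7.* The exception $b=0$ is real: there, two global minimizers can have the same output and different kernels (Appendix 7.1). We do not know whether the loss of the linear rate at $b=1$ is necessary.

### 5.3 Convergence to a common kernel

We now take the square loss. Let $J_*$ be the infimum of $J$ over networks of all widths. The next lemma is proved in Appendix 7.3.

**Lemma 6.** *The outputs of all minimizing sequences converge in $L^2$ to one function $h_*$. With $u_*=(\bar y-h_*)/\lambda$, every network satisfies*
$$J(\theta)-J_*=\tfrac12\|h_\theta-h_*\|^2+\lambda\Phi_{u_*}(\theta),\qquad |\nabla\Phi_{u_*}(\theta)|^2\le4\,\Phi_{u_*}(\theta).$$
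*In the ReLU setting, the inequality holds for the full gradient with $CM$ in place of $4$, where $M=\max\{1,\|u_*\|,\operatorname{Lip}(u_*)\}$.*

In the ReLU setting, put $b_*=\frac12|\mathbb E[u_*x]|$.

**Theorem 4.** *Assume either that $\tau<\infty$, or that we are in the ReLU setting with $\bar y$ Lipschitz and $b_*\notin\{0,1\}$. There is a kernel $K_*$ such that every network, of any width, with $\varepsilon=J(\theta)-J_*\le1$ satisfies*
$$\|K_\theta-K_*\|^2\le C_*\varepsilon,\qquad 1-\mathrm{CKA}(K_\theta,K_*)\le\frac{C_*\,\varepsilon}{\|K_*^c\|^2}.$$
*The constant $C_*$ depends only on $\lambda$, $\|\bar y\|$ and $\tau$ in the first case. It depends only on $\lambda$, $\|\bar y\|$, $\operatorname{Lip}(\bar y)$ and $b_*$ in the second.*

*For ReLU with $b_*=1$, the same holds with $\varepsilon^{2/9}$ in place of $\varepsilon$. For $b_*=0$, it holds for the symmetrized kernels.*

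*Proof.* Comparison with the zero network gives $\lambda|\theta|^2\le\|\bar y\|^2+2$ and $\|u_*\|\le\|\bar y\|/\lambda$. For ReLU, the bound $\operatorname{Lip}(h_\theta)\le|\theta|^2/2$ passes to the limit $h_*$, and so bounds $\operatorname{Lip}(u_*)$. By Lemma 6,
$$\|h_\theta-h_*\|+\zeta_{u_*}(\theta)=O(\sqrt\varepsilon),$$
with constants of the stated form. Apply Theorem 2(a) or Theorem 3, with $u=u_*$, to two networks of excess $\varepsilon$ and $\varepsilon'$. This gives
$$\|K_\theta-K_{\theta'}\|=O(\sqrt\varepsilon+\sqrt{\varepsilon'}).$$
The kernels of a minimizing sequence are therefore Cauchy. Call their limit $K_*$, let $\varepsilon'\to0$, and use (2). The cases $b_*\in\{0,1\}$ follow in the same way from the other bounds in (4). ∎

Any bound on the excess objective now becomes a bound on misalignment. The following instance is proved in Appendix 7.3.

**Corollary 1.** *Let $\mu=\mathcal N(0,I_d)$ and let $y$ be scalar and sub-Gaussian. Let the activation be the absolute value, or ReLU with $\bar y$ Lipschitz and $b_*\notin\{0,1\}$. Let $\hat\theta$ minimize the empirical version of $J$ on $n\ge2$ independent samples over networks of width $m$. With probability at least $1-\eta$,*
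$$1-\mathrm{CKA}(K_{\hat\theta},K_*)\le\frac{C_*'}{\|K_*^c\|^2}\left(\frac1m+\sqrt{\frac{d\log n+\log(2/\eta)}{n}}\right).$$
*Here $C_*'$ depends only on the quantities in Theorem 4 and on the sub-Gaussian norm of $y$.*

## 6 Conclusion

For the trained shallow networks studied here, stitching on one task implies linear alignment, agreement of outputs implies kernel alignment, and near-optimality forces convergence to one kernel. The inequalities behind these statements do not degrade with the width or the dimension.

The rates use Gaussian or comparable inputs and units without biases. For general inputs with biases we prove alignment without a rate (Appendix 7.2). With two hidden layers the statements about critical points are false (Appendix 7.1), so a theory for deep networks must use more than stationarity and agreement.

## 7 Appendix

### 7.1 Limits of the converse

In each example we choose a network with output $h$ and a function $u$, and use the square loss with $y=h+\lambda u$. By (1), the network is critical if $\nabla\Phi_u=0$ there. It is a global minimizer if $\Phi_u=0$ there and $\sup|p_u|\le1$, since the latter condition makes $\Phi_u$ nonnegative.

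**Theorem 1 is sharp.** Take $\sigma=|\cdot|$ and a standard Gaussian $x=\varrho(\cos\omega,\sin\omega)$ in the plane. Recall that
$$|\cos\omega|=\sum_{n\in\mathbb Z}k_ne^{2in\omega},\qquad k_n=\frac2\pi\,\frac{(-1)^{n+1}}{4n^2-1}.$$
Let $u=\varrho\cos(2N\omega)/(2k_N)$. Then $\|u\|\asymp N^2$, and $p_u=\cos(2N\vartheta)$ at the unit with angle $\vartheta$.

Place neurons at the angles $j\pi/(2N)$, $0\le j<2N$, with $c_j=(2N)^{-1/2}$ and $a_j=(-1)^jc_j$. This network is a global minimizer. Its output is $\varrho\sum_{l\text{ odd}}k_{lN}e^{2ilN\omega}$, which has norm $\asymp N^{-2}$. For $f_1=0$ we get $\|u\|\,\delta_{1,2}\le C$, whereas
$$\|\Sigma_{2|1}\|_F=\|K\|\ge\mathbb E K(x,x')=2/\pi .$$

**ReLU with $b=0$.** Take three unit vectors in the plane with sum zero, and set $a_j=c_j=1$. The networks with directions $(w_j)$ and $(-w_j)$ both compute $\frac12\sum_j|w_j\cdot x|$. For $u\equiv\sqrt{2\pi}$ we have $p_u\equiv1$ and $b=0$, so both are global minimizers of the same objective. Comparing kinks shows that $\phi_{-w_1}$ is not in the span of the $\phi_{w_j}$. The two kernels therefore have different ranges.

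**Two hidden layers.** Let $x\sim\mathcal N(0,I_4)$ and $h=a\cdot\sigma(Vf)$, where $f=\sigma(Wx)$ and $\sigma=|\cdot|$. Apply weight decay to all layers. Choose the weights as follows:

- the rows $w_i$ of $W$ are $(e_1\pm e_2)/\sqrt2$ and $(e_3\pm e_4)/\sqrt2$;
- the rows of $V$ are $V_1=(1,1,1,1)/\sqrt2$ and $V_2=(1,1,-1,-1)/\sqrt2$;
- $a=(\sqrt2,\sqrt2)$.

Write $m_{ij}=\max(|x_i|,|x_j|)$. The second hidden layer is $(m_{12}+m_{34},\,|m_{12}-m_{34}|)$, and $h=2\sqrt2\,|x|_\infty$.

The functions $|x|_\infty$ and $\sum_{i<j}m_{ij}$ are linearly independent and invariant under signed permutations. So their span contains a $u$ with $\langle u,|x|_\infty\rangle=\sqrt2$ and $\langle u,m_{ij}\rangle=1/\sqrt2$ for all $i<j$.

All preactivations are nonzero almost surely, so we may differentiate $\langle u,h\rangle$ under the expectation. Its gradient in $a$ is $a$. With $\chi=\operatorname{sgn}(m_{12}-m_{34})$, symmetry and the prescribed inner products give
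$$\mathbb E[uf]=\tfrac12(1,1,1,1),\qquad \mathbb E[u\chi f]=\tfrac12(1,1,-1,-1).$$
Hence the gradients in $V_1$ and $V_2$ are $V_1$ and $V_2$. The gradient in $w_1$ is $\mathbb E[u(1+\chi)\operatorname{sgn}(w_1\cdot x)\,x]$. By symmetry it is parallel to $w_1$, and its inner product with $w_1$ is $\frac12+\frac12=1$. The other rows follow by symmetry. Thus $\nabla\Phi_u=0$.

Exchanging $x_2$ and $x_3$ gives a second critical point of the same objective, with the same output. The two first layers have different spans, because their kinks differ. The second layers also have different spans, because $|x|_\infty$, $m_{12}+m_{34}$ and $m_{13}+m_{24}$ are linearly independent, as one sees by evaluating at $e_1$, $e_1+e_2$ and $e_1+e_3$. So the last hidden layers stitch exactly, yet the representations fail to align in either layer.

### 7.2 General inputs and biases

Let $\mu$ have full support in $\mathbb R^d$ and a finite second moment. Take $t=1$ and
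$$\phi_w(x)=\frac{|w\cdot(x,1)|}{\sqrt{1+\mathbb E|x|^2}},\qquad w\in\mathbb S^d .$$
We claim that for every $\eta>0$ there is a finite $\tau_\eta$ such that, for $k\in\{3,5\}$ and all $\nu$,
$$\Big\|\int\phi_w^{\otimes k}d\nu\Big\|\le\tau_\eta\Big\|\int\phi_w\,d\nu\Big\|+\eta\,\|\nu\|_{TV}.$$

Otherwise there are even measures $\nu_n$, of total variation at most $1$, with $\int\phi_w\,d\nu_n\to0$ and $\|\int\phi_w^{\otimes k}d\nu_n\|\ge\eta$. Pass to a weak-$*$ limit $\nu$. Both integrals converge in norm, because $w\mapsto\phi_w$ is continuous on a compact set. By full support, homogeneity and continuity, $\int|w\cdot z|\,d\nu=0$ for all $z\in\mathbb R^{d+1}$. All even Hermite coefficients of $|z|$ are nonzero, so (3) shows that the even moments of $\nu$ vanish. Hence $\nu=0$, a contradiction.

Use this inequality in the proof of Lemma 2. Both parts of Theorem 2 then hold with a constant depending on $\eta$ and $\mu$, and an added error $C\eta B^3(|\theta_1|^2+|\theta_2|^2)$. In part (a), take $B=\max\{1,\|u\|\}$. Since $\eta$ is arbitrary, the proof of Theorem 4 shows that $K_\theta\to K_*$ as $J(\theta)\to J_*$, uniformly in the width.

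### 7.3 Additional Proofs

We repeatedly use one estimate. If $(\omega_n)$ is nonnegative, nonincreasing and summable, then
$$(\omega*\omega)_n\le2\,\omega_{\lceil n/2\rceil}\sum_k\omega_k .\tag{9}$$
This holds because each term of the convolution has one index at least $n/2$.

**Proof of Lemma 3.** The kernel $\tau_0^2G-G^3$ is a power series in $w\cdot w'$ with nonnegative coefficients, so it is positive semidefinite.

For the absolute value, $G=\frac2\pi(\sqrt{1-z^2}+z\arcsin z)$ with $z=w\cdot w'$. The odd coefficients vanish, and
$$\gamma_{2n}=\frac2\pi\,\frac{\beta_n}{(2n-1)^2}\asymp(1+n)^{-5/2},\qquad \beta_n=\binom{2n}{n}4^{-n}.$$
These numbers decrease and sum to $1$. We have $\gamma_2/\gamma_4=12$. Since $\beta_n\sqrt n$ increases, $\gamma_{2k}/\gamma_{4k}\le\sqrt2\,(7/3)^2<12$ for $k\ge2$. Applying (9) to $(\gamma_{2n})$ gives $\gamma*\gamma\le24\gamma$, and hence $\gamma*\gamma*\gamma\le24^2\gamma$.

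For the sign and error functions, $G=\frac2\pi\arcsin(\varrho z)$ for some $\varrho\in(0,1]$ (Williams, 1996). So the even coefficients vanish, and $\gamma_{2n+1}=\varrho^{2n+1}\omega_n$ with
$$\omega_n=\frac2\pi\,\frac{\beta_n}{2n+1}\asymp(1+n)^{-3/2}.$$
By (9), $(\gamma*\gamma*\gamma)_{2n+1}=\varrho^{2n+1}(\omega*\omega*\omega)_{n-1}\le C\gamma_{2n+1}$. ∎

**Proof of Lemma 4.** Lemma 3 gives $(2)\Rightarrow(3)$, and Theorem 2 gives $(3)\Rightarrow(1)$.

Assume (1). The constant $u=1/\mathbb E\phi_w$ has $p_u\equiv1$ and norm $\gamma_0^{-1/2}$. Given a real measure $\sum_jb_j\delta_{w_j}$, form two networks from its positive and negative parts, with $a_j=c_j=\sqrt{|b_j|}$. Each is a global minimizer for the labels $h_q+\lambda u$. Moreover,
$$\|K_1-K_2\|^2=\sum_{i,j}b_ib_jG(w_i,w_j)^2,\qquad \|h_1-h_2\|^2=\sum_{i,j}b_ib_jG(w_i,w_j).$$
So, for some $A$, the kernel $AG-G^2$ is positive semidefinite on spheres of every dimension. By Schoenberg (1942), a continuous function of $w\cdot w'$ with this property is a power series with nonnegative coefficients. Hence $\gamma*\gamma\le A\gamma$. ∎

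**Proof of Lemma 5.** Let $G_*(w,w')=\sum_n(1+n)^{-5/2}(w\cdot w')^n$. Then $[F]\le A$ means that $A^2G_*(w,w')-\langle F(w),F(w')\rangle$ is positive semidefinite.

(1) By (9), $CG_*-G_*^2$ is positive semidefinite, and the Schur product theorem gives the product bound. A point mass gives the supremum bound. The reflection $w\mapsto-w$ preserves $[\,\cdot\,]$, which gives the last claim.

(2) Symmetrizing $\nu$ changes neither integral, and it removes the odd $T_n$. For even $n$, the coefficients $\gamma_n$ of the absolute value are comparable to $(1+n)^{-5/2}$. Now use (3).

(3) The bounds for $1$, $s$, $\psi$ and $\phi_w=\frac12(\psi_w+w\cdot x)$ follow from the definition and (3). Cauchy–Schwarz gives $[e]\le\frac12\|u\|[\psi]$. Since $|\int s^{2k}d\nu|\le|T_{2k}|$, it also gives
$$\Big[\sum_{k<N}s^{2k}\Big]^2\le\sum_{k<N}(1+2k)^{5/2}\le CN^{7/2}.$$

For $r$, let $U=u(x)\,(v\cdot x)$, with Hermite components $U_n$. Then
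$$\int r\,d\nu=\tfrac12\Big\langle U,\int\operatorname{sgn}(w\cdot x)\,d\nu\Big\rangle .$$
By (3), the degree $n$ component of the second function has squared norm at most $C(1+n)^{-3/2}|T_n|^2$. By Cauchy–Schwarz,
$$[r]^2\le C\sum_n(1+n)\|U_n\|^2=C\big(\|U\|^2+\|\nabla U\|^2\big).$$
Gaussian integration by parts gives $\|U\|^2=\|u\|^2+2\langle U,\partial_vu\rangle$, so $\|U\|^2\le6M^2$. Finally, $\nabla U=uv+(v\cdot x)\nabla u$ has norm at most $2M$. ∎

**Proof of Lemma 6.** Write $\oplus$ for the concatenation of networks, and $z\theta$ for the network with all $a_j,c_j$ multiplied by $z$. Then
$$J_*\le J\big(2^{-1/2}(\theta\oplus\theta')\big)=\tfrac12J(\theta)+\tfrac12J(\theta')-\tfrac18\|h_\theta-h_{\theta'}\|^2 .$$
So the outputs of all minimizing sequences converge to the same $h_*$.

Fix such a sequence $\theta_n$, put $\Phi=\Phi_{u_*}$, and use (1) with $h=h_*$. It shows that $\Phi(\theta_n)$ has a limit $\Phi_\infty$, and that for $0<z<1$,
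$$\begin{aligned}
J(\theta_n\oplus\sqrt z\,\theta)&\to J_*+\lambda z\,\Phi(\theta)+\tfrac12z^2\|h_\theta\|^2,\\
J(\sqrt{1-z}\,\theta_n)&\to J_*-\lambda z\,\Phi_\infty+\tfrac12z^2\|h_*\|^2 .
\end{aligned}$$
Both limits are at least $J_*$. Letting $z\to0$ gives $\Phi\ge0$ and $\Phi_\infty=0$. So the constant in (1) is $J_*$.

Let $p=p_{u_*}$. Testing $\Phi\ge0$ on one neuron with $c=1$ and $a=p(w)$ gives $|p|\le1$. The contribution $\varphi$ of a neuron to $\Phi$ satisfies
$$2\varphi=|a-cp|^2+c^2(1-|p|^2)=(c-\langle a,p\rangle)^2+\big(|a|^2-\langle a,p\rangle^2\big).\tag{10}$$
All four terms are nonnegative, so $|\nabla\Phi|^2\le4\Phi$.

For ReLU it remains to bound the part of the gradient tangent to the sphere. For a unit vector $w'\perp w$, let $Z=w\cdot x$, $Z'=w'\cdot x$ and $\pi=\mathbb E[u_*1_{Z>0}Z']$. The component of the gradient along $w'$ is $-a\pi$. For $z>0$,
$$\big|(Z+zZ')_+-Z_+-z\,1_{Z>0}Z'\big|\le z|Z'|\,1_{|Z|\le z|Z'|}.$$
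The function $\mathbb E[u_*\mid Z,Z']$ is $M$-Lipschitz, and its mean is at most $M$ in absolute value. It is therefore bounded by $CM(1+|Z|+|Z'|)$. Integrating first in $Z$ gives
$$|p(w)+z\pi|\le\big|\mathbb E[u_*(Z+zZ')_+]\big|+CMz^2\le\sqrt{1+z^2}+CMz^2,$$
where the last step uses $|p|\le1$.

Choose the sign of $w'$ so that $\pi\,p(w)\ge0$. Then $z|\pi|\le1-|p(w)|+CMz^2$ for all $z>0$. Optimizing in $z$ gives $\pi^2\le CM(1-p(w)^2)$. By (10), $a^2\pi^2\le CM\varphi$. Take the supremum over $w'$ and sum over the neurons. ∎

**Proof of Corollary 1.** Let $\omega$ denote the square root in the statement. Implied constants may depend on the listed quantities. Since $\|K_*\|=O(1)$, we may assume that $1/m+\omega$ is below a small constant, as the bound is otherwise trivial.

For the approximation error we use Maurey's sampling argument (see Barron, 1993). Take $\theta$ with $J(\theta)\le J_*+1/m$. Draw $m$ of its neurons independently, with probabilities $\pi_j\propto a_j^2+c_j^2$, and scale each by $(m\pi_j)^{-1/2}$. This preserves $|\theta|$. The output is unbiased, with total variance at most $|\theta|^4/(4m)$. So some network $\theta_m$ of width $m$ has $|\theta_m|=O(1)$ and $J(\theta_m)\le J_*+O(1/m)$.

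For the estimation error, let $\hat{\mathbb E}$ be the empirical mean. Then
$$\hat J(\theta)-J(\theta)=\tfrac12\iint(\hat{\mathbb E}-\mathbb E)[\phi_w\phi_{w'}]\,d\nu\,d\nu-\int(\hat{\mathbb E}-\mathbb E)[y\phi_w]\,d\nu+\tfrac12(\hat{\mathbb E}-\mathbb E)y^2 .$$
The variables $\phi_w\phi_{w'}$, $y\phi_w$, $y^2$ and $|x|^2/d$ are sub-exponential, uniformly in $w$, $w'$ and $d$. Take a $1/n$-net of the sphere with at most $(3n)^d$ points. By Bernstein's inequality and a union bound, with probability at least $1-\eta$ all their deviations are $O(\omega)$ on the net. Moving off the net changes a deviation by at most
$$O(n^{-1})\,(\hat{\mathbb E}+\mathbb E)(|x|^2+y^2)=O(d/n)=O(\omega).$$
On this event, $\hat J(\hat\theta)\le\hat J(0)$ gives $|\hat\theta|=O(1)$. Since $\|\nu\|_{TV}\le|\theta|^2/2$, we obtain
$$J(\hat\theta)\le J(\theta_m)+O(\omega)\le J_*+O(1/m+\omega).$$
Theorem 4 completes the proof. ∎
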